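# Sublinear Helper Traffic Can Require a Superpolynomial Upload Rate in Hierarchical Secure Aggregation with Non-Threshold Straggling and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical secure aggregation problem of Lu, Cheng, Kang and Liu, $K$ users reach a master through $N$ cooperating helpers over straggling links. The optimal upload and download rates are known when thresholds limit straggling and collusion and the traffic among helpers is free. We count the traffic sent by helpers and allow general families of surviving and colluding sets.

For an explicit family of non-threshold systems, and for uniform gradients over any finite field, we determine the exact upload rate $\sigma$ at which this traffic changes order. The optimal upload and download rates are both $1$. For a fixed system, the least helper traffic is $\Theta(K)$ at every upload rate in $[1,\sigma)$ and is bounded independently of $K$ from $\sigma$ on. For one sequence of these systems, $\sigma=N^{\Theta(\log N)}$ whenever the characteristic is $2$ or exceeds $N^{1/4}$. For suitable unions of them, traffic $o(K)$ requires upload rate $N^{\Omega(\log N/\log\log N)}$ over every finite field.

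The converse extends a rank bound for linear secret sharing to all aggregation schemes with sublinear helper traffic, including nonlinear and interactive ones. The matching schemes use one round of sharing and a trusted dealer whose key size is not charged.

## I. Introduction

Secure aggregation lets a server learn the sum of many gradients and nothing else about them [2], [3]. When the users' links are unreliable, a layer of helpers can collect coded gradients and combine them. Prakash *et al.* introduced this architecture without security constraints [4], and the tradeoff between its two hops was developed in [5], [6]. Secure hierarchical models have been studied with cooperating base stations [7], clustered users [8], arbitrary sets of colluding users [9], and dropouts [10].

Our starting point is the model of Lu, Cheng, Kang and Liu [1]. Each user reaches at least $N_r$ helpers, the master hears at least $N_r$ helpers, and at most $T$ helpers collude. The helpers hold keys from a dealer and may exchange messages. For $N_r>T$, the optimal upload and download rates are both $1/(N_r-T)$.

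The scheme of [1] repairs each missing share separately, so its worst-case traffic among helpers is proportional to $K$. Under thresholds this growth is avoidable for a standard reason: the upload code is linear, so a helper can add up its contributions from all users before it communicates. We ask whether optimal rates and such aggregation remain compatible for general patterns of straggling and collusion.

They do not, and the loss can be superpolynomial. We construct systems whose optimal rates are those of the threshold case $N_r-T=1$, and we compute the exact upload rate needed for helper traffic $o(K)$. It is a sum of Gaussian binomial coefficients whose length depends on the characteristic of the gradient field. Below this rate, traffic linear in $K$ is necessary for every scheme.

The closest earlier lower bounds concern restricted kinds of secret sharing. The rank method of Razborov [11] bounds the size of linear sharings [12], [13], also for vector secrets [14]. What we call a split is essentially the unique intersection property of Gál and Pudlák [13]. Linear sharings over different characteristics were separated superpolynomially by Beimel and Weinreb [15] and exponentially by Pitassi and Robere [16]. Limits of homomorphic sharings appear in [17], [18]. These results leave open whether nonlinear uploads and interacting helpers can do better. Nor can a bound on unrestricted secret sharing settle the matter, since our systems have sharings of rate approaching $1$.

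Our main step derives additive structure from low traffic alone. It uses the conditional information cost technique of Bar-Yossef *et al.* [19]. We also use the Möbius-function factorization of Lovász and Saks [20] to compute a rank, and the one-time truth tables of Ishai *et al.* [21] to make the schemes secure.

### A. Paper Organization

Section II gives the model and Section III states the results. Section IV treats a six-helper example and then the general schemes. Section V proves the converse bounds, and Section VI concludes.

### B. Notations

We write $[a]=\{1,\dots,a\}$, and a set used as a subscript denotes the corresponding tuple. Random variables have finite alphabets, and entropies are in $q$-ary units. A *flat* is a nonempty affine subspace. The number of $j$-dimensional linear subspaces of $\mathbb F_r^d$ is

$$\binom dj_r=\prod_{i=0}^{j-1}\frac{1-r^{d-i}}{1-r^{i+1}},\qquad\text{and}\qquad r^{j(d-j)}\le\binom dj_r\le r^{jd}.$$

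Thus $\mathbb F_r^d$ has $r^{d-j}\binom dj_r$ flats of dimension $j$, of which $\binom dj_r$ pass through a given point.

## II. System Model

A *system* is a pair $(\mathbb A,\mathbb T)$ of nonempty families of subsets of $[N]$. The family $\mathbb A$ of surviving sets is closed under supersets. The family $\mathbb T$ of colluding sets is closed under subsets. In [1], both are defined by cardinality. From now on $T$ denotes a set.

User $k$ holds a gradient $W_k$, uniform on $\mathbb F_q^L$, and private randomness $F_k$. Helper $n$ holds a key $Z_n$, which includes its private coins. The keys $Z=Z_{[N]}$ may be arbitrarily correlated and arbitrarily long. The variables $W_1,\dots,W_K,F_1,\dots,F_K,Z$ are mutually independent. The master wants $W=\sum_kW_k$.

*1) Users Uploading Phase.* User $k$ sends helper $n$ a message $X_{k,n}$ of $L_X$ symbols, computed from $(W_k,F_k)$. Different users may use different encoders. The messages of user $k$ reach a set $\mathcal N_k\in\mathbb A$. The helpers and the master then learn the pattern $\boldsymbol\nu=(\mathcal N_1,\dots,\mathcal N_K)$. The surviving helpers are $\mathcal N_{\rm UH}=\bigcup_k\mathcal N_k$.

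*2) Sharing and Computation Phase.* The surviving helpers exchange a finite sequence of private messages, whose senders, receivers and lengths are determined by $\boldsymbol\nu$. Each message is a function of its sender's key, received uploads and previously received messages. Each surviving helper $n$ then sends the master a response $Y_n$ of $L_Y$ symbols, computed in the same way. The model of [1] has one round of sharing. Our schemes use one round, and our converses allow any number.

*3) Reconstruction Phase.* The master hears a set $\mathcal N_{\rm HM}\in\mathbb A$ contained in $\mathcal N_{\rm UH}$.

Let $\mathcal V_T$ consist of $X_{[K],T}$, $Z_T$ and all messages received by helpers in $T$. A *scheme* must satisfy the following for all $\boldsymbol\nu$, $\mathcal N_{\rm HM}$, $T\in\mathbb T$ and $\mathcal U\subseteq[K]$.

*Correctness:*
$$H(W\mid Y_{\mathcal N_{\rm HM}})=0.\tag{1}$$

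*Security Against Helpers:*
$$I(W_{[K]};\mathcal V_T\mid W_{\mathcal U},F_{\mathcal U})=0.\tag{2}$$

*Security Against the Master:*
$$I(W_{[K]};Y_{\mathcal N_{\rm UH}},\mathcal V_T\mid W,W_{\mathcal U},F_{\mathcal U})=0.\tag{3}$$

The upload and download rates are $R_X=L_X/L$ and $R_Y=L_Y/L$. The *helper traffic* $R_H$ is the total number of symbols that the helpers send, to one another and to the master, maximized over $\boldsymbol\nu$ and divided by $L$.

Fix the system, $q$ and $K$. A triple $(R_X,R_Y,R_H)$ is *achievable* if it lies in the closure of the set of triples that are coordinatewise at least the rates of some scheme. Let $R_H^*(K,R_X,R_Y)$ be the least achievable traffic, or $\infty$ if there is none. Finally, let

$$R_X^{\rm sub}=\inf\Big\{R_X:\ \inf_{R_Y}R_H^*(K,R_X,R_Y)=o(K)\text{ as }K\to\infty\Big\}.$$

## III. Main Results

Let $r\ge3$ be a prime power and $d\ge1$. The *affine system* $\mathfrak G(r,d)$ has two kinds of helpers:

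- The set $P_1$ has one helper for each point of $\mathbb F_r^d$.
- The set $P_0$ has a cluster of $r^{d+1}$ helpers for each affine function $\mathbb F_r^d\to\mathbb F_r$.

Hence $N=r^d+r^{2d+2}$. For a flat $V\subseteq\mathbb F_r^d$, let $A_V$ consist of the points of $V$ and the clusters of the functions equal to $1$ on $V$. For a flat $U\subseteq\mathbb F_r^d$, let $T_U$ consist of all helpers *except* the points of $U$ and the clusters of the functions equal to $0$ on $U$. The surviving sets are the supersets of the $A_V$, and the colluding sets are the subsets of the $T_U$.

The field $\mathbb F_r$ only describes the system. Let $p$ be the characteristic of the gradient field $\mathbb F_q$, and define

$$\alpha_j=\prod_{i=1}^j(1-r^i),\qquad h=\max\{0\le j\le d:\ p\nmid\alpha_j\},\qquad \sigma=\sum_{j=0}^h r^{-j}\binom dj_r .\tag{4}$$

Since $\alpha_0=1$ and $\alpha_j$ divides $\alpha_{j+1}$, for $j\le d$ we have $p\nmid\alpha_j$ exactly when $j\le h$.

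**Theorem 1.** *For the system $\mathfrak G(r,d)$, every finite field $\mathbb F_q$ and every $K\ge1$, the least traffic $R_H^*=R_H^*(K,R_X,R_Y)$ satisfies the following.*

1. *If $R_X<1$ or $R_Y<1$, then $R_H^*=\infty$.*
2. *If $1\le R_X<\sigma$ and $R_Y\ge1$, then*
$$\frac{\sigma-R_X}{r^d\sigma^2}\,K\ \le\ R_H^*\ \le\ N^2K .$$
*If moreover $R_X\le\sigma/2$, then $R_H^*\ge K/(5r^dR_X)$.*
3. *If $R_X\ge\sigma$ and $R_Y\ge1$, then $R_H^*\le N^2$.*

*In particular, $R_X^{\rm sub}=\sigma$.*

*Proof:* The upper bounds are proved in Section IV, and the lower bounds in Subsections V-B and V-C. ∎

The converse comes from an inequality for general systems. A *split* consists of a partition $[N]=P_0\cup P_1$, sets $T_i\in\mathbb T$ and $A_j\in\mathbb A$, and a $0/1$ matrix $\Phi$, such that

$$A_j\setminus T_i\subseteq P_{\Phi(i,j)}\quad\text{for all }i,j.\tag{5}$$

Its *rank* is the rank of $\Phi$ over $\mathbb F_q$.

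The inequality tolerates errors and leakage. An *$\varepsilon$-scheme* is a protocol as in Section II with (1)–(3) replaced by

$$H(W\mid Y_{\mathcal N_{\rm HM}})\le\varepsilon L,\qquad I(W_k;X_{k,T})\le\varepsilon L\quad(k\in[K],\ T\in\mathbb T).\tag{6}$$

Every scheme is a $0$-scheme.

**Theorem 2.** *If a system has a split of rank $\rho$, then every $\varepsilon$-scheme satisfies*

$$|P_1|\,R_X\ \ge\ t-t^2\Big(\frac{R_H}{K}+4\varepsilon\Big)\qquad\text{for every }t\in[\rho].\tag{7}$$

*In particular, $R_X^{\rm sub}\ge\rho/|P_1|$.*

*Proof:* See Subsection V-A. ∎

**Corollary 1.**

1. *For $\mathfrak G(4,d)$ with $d\to\infty$, we have $R_X^{\rm sub}=N^{\Theta(\log N)}$ whenever $p=2$ or $p>N^{1/4}$.*
2. *There is a sequence of systems with $N\to\infty$ such that, over every finite field, $(1,1,N^2K)$ is achievable for all $K$, while $R_X^{\rm sub}\ge N^{\Omega(\log N/\log\log N)}$.*

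*The implied constants do not depend on the field.*

*Proof:* See Subsection V-D. ∎

**Remark 1.** For $\mathfrak G(4,2)$, formula (4) gives $\sigma=1$ when $p=3$, $\sigma=9/4$ when $p=5$, and $\sigma=37/16$ for every other $p$. Part 2 of Corollary 1 shows that changing the field cannot always remove the loss.

**Remark 2.** The proof of Theorem 2 uses only patterns in which all users and the master reach the same helpers. It treats the keys as public and does not use security against the master. For such patterns, the threshold scheme of [1] needs no messages between surviving helpers.

## IV. Proof of Theorem 1: Achievability

A *sharing* is a randomized map from a secret $s\in\mathbb F_q^L$ to $N$ shares, such that the shares of each $A\in\mathbb A$ determine $s$, and the law of the shares of each $T\in\mathbb T$ does not depend on $s$. It is *additive* if, for each $A\in\mathbb A$, the secret is a sum of $\mathbb F_q^L$-valued functions of the individual shares of $A$. The following lemma is proved in Subsection IV-C.

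**Lemma 1.** *Suppose a system has an upload sharing with shares of at most $L_X$ symbols and a download sharing with shares of at most $L_Y$ symbols. Then for every $K$ it has a one-round scheme with these message lengths and*

$$R_H\le\frac{N(N-1)L_M+NL_Y}{L},\qquad L_M=KL_X .$$

*If the upload sharing is additive, one may take $L_M=L$ instead.*

### A. Motivating Example: $N=6$, $q$ Odd

Let the minimal surviving sets and the maximal colluding sets be

$$A_1=\{1,4\},\quad A_2=\{2,5\},\quad A_3=\{3,6\},\quad A_4=\{1,2,3\},$$
$$T_1=\{2,3,4\},\quad T_2=\{1,3,5\},\quad T_3=\{1,2,6\},\quad T_4=\{4,5,6\}.$$

These sets come from the access structure of the Fano matroid, whose dependence on the characteristic is well known (see [18]).

To share an element $s$ of a finite abelian group, choose $x_1,x_2,x_3$ uniformly with sum $s$. Give $x_i$ to helper $i$ and $s-x_i$ to helper $i+3$. Every $A_j$ recovers $s$. Each of $T_1,T_2,T_3$ sees two of the $x_i$ and their sum, and so learns nothing. The set $T_4$ sees a uniform triple with sum $2s$.

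If the gradient is first written as a binary string, then $2s=0$. This gives a sharing of rate approaching $1$, and Lemma 1 achieves $(1,1,36K)$. However, adding binary strings does not add the gradients that they represent.

Over $\mathbb F_q$ itself, the leak to $T_4$ must be removed. Pick $i\in[3]$, give helper $i$ an additional uniform $z$, and give helper $i+3$ the value $s-z$ in place of $s-x_i$. Now $T_4$ and $T_i$ see uniform triples, and the other two coalitions gain only $z$. Using each $i$ on a third of the coordinates gives an additive sharing of rate $4/3$. With the binary sharing for the download, Lemma 1 achieves $(4/3,1,36)$.

This rate is the best possible with traffic $o(K)$. With $P_1=\{1,2,3\}$, condition (5) holds for

$$\Phi=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\\1&1&1&1\end{pmatrix},\qquad\det\Phi=-2 .$$

Theorem 2 gives $3R_X\ge4-16R_H/K$. Hence $R_X^{\rm sub}=4/3$, and upload rate $1$ requires $R_H\ge K/16$.

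### B. General Proof for Arbitrary $r,d,q,K$

The affine functions on $\mathbb F_r^d$ form a vector space of dimension $d+1$. A *block* is the set of helpers belonging to a flat of points, or to a flat of functions of dimension at most $d$. Its dimension is that of the flat. The next lemma is proved in Subsection IV-D.

**Lemma 2.**

1. *For all flats $U,V\subseteq\mathbb F_r^d$, the set $A_V\setminus T_U$ is a block. It lies in $P_1$ if $U\cap V\ne\emptyset$, and in $P_0$ otherwise.*
2. *For every block $B'$, the blocks $B\subseteq B'$ satisfy $\sum_B\alpha_{\dim B}=1$ in $\mathbb Z$.*

Both of our sharings come from one construction. Let $G$ be a finite abelian group, and let $0\le e\le d$ be such that $\alpha_jG=0$ for $e<j\le d$. Let $\mathcal B$ be the set of blocks of dimension at most $e$. For $s\in G$, put

$$\mathcal S(s)=\Big\{\xi\in G^{\mathcal B}:\ \sum_{B\in\mathcal B,\ B\subseteq A_V}\xi_B=s\ \text{ for every flat }V\Big\}.\tag{8}$$

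For a flat $U$, define $\xi^U_B=\alpha_{\dim B}\,s$ if $B\cap T_U=\emptyset$, and $\xi_B^U=0$ otherwise. Lemma 2 and the choice of $e$ give

$$\sum_{B\in\mathcal B,\ B\subseteq A_V}\xi_B^U=\sum_{B\subseteq A_V\setminus T_U}\alpha_{\dim B}\,s=s .$$

Therefore $\mathcal S(s)=\xi^U+\mathcal S(0)$ for every $U$.

To share $s$, draw $\xi$ uniformly from $\mathcal S(s)$ and distribute each piece $\xi_B$ among the helpers of $B$. By (8), every $A_V$ recovers $s$. The coalition $T_U$ sees only parts of pieces whose blocks meet $T_U$. The vector $\xi^U$ vanishes on these blocks, so the joint law of those pieces does not depend on $s$.

*A short sharing.* Take $G=\mathbb Z_{r-1}^{L'}$, with $L'$ least such that $|G|\ge q^L$, and fix an injection $\mathbb F_q^L\to G$. Since $r-1$ divides $\alpha_j$ for $j\ge1$, we may take $e=0$. Blocks of dimension $0$ are disjoint, and we give each piece to one helper of its block. As $|G|<rq^L$, a share fits in $L+\lceil\log_2r\rceil$ symbols.

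*An additive sharing.* Take $G=\mathbb F_q^L$ and $e=h$, with $L$ divisible by $r^{2d+1}$. Cut $\xi_B$ into $|B|$ equal segments, one for each helper of $B$. A point helper receives

$$\sum_{j=0}^h\binom dj_r\frac L{r^j}=\sigma L$$

symbols. A cluster helper receives

$$\sum_{j=0}^h\binom{d+1}j_r\frac L{r^{j+d+1}}\le\sigma L$$

symbols, because $\binom{d+1}j_r=\binom dj_r\frac{r^{d+1}-1}{r^{d+1-j}-1}\le r^{d+1}\binom dj_r$ for $j\le d$. Each piece is the sum of its zero-padded segments, so (8) shows that this sharing is additive.

*Rate.* Apply Lemma 1 with the short sharing for the download, and let $L\to\infty$. The short upload sharing achieves $(1,1,N^2K)$. The additive upload sharing achieves $(\sigma,1,N^2)$. These are the upper bounds of Theorem 1.

### C. Proof of Lemma 1

Each user independently applies the upload sharing to $W_k$. Given $\boldsymbol\nu$, each surviving helper $n$ forms a vector $\mu_n\in\mathbb F_q^{L_M}$. In general, $\mu_n$ lists its received uploads, padded with zeros. In the additive case, $\mu_n$ is the sum, over the users $k$ that it hears, of its term in the reconstruction of $W_k$ from $\mathcal N_k$. In both cases $W=\omega_{\boldsymbol\nu}(\mu_{\mathcal N_{\rm UH}})$ for some function $\omega_{\boldsymbol\nu}$, which we extend arbitrarily to all inputs.

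We evaluate this function with a one-time truth table [21]. The dealer draws independent uniform masks $Q_n\in\mathbb F_q^{L_M}$. For every pattern $\boldsymbol\nu$ and every $a\in(\mathbb F_q^{L_M})^{\mathcal N_{\rm UH}}$, it draws a fresh download sharing

$$J^{\boldsymbol\nu,a}\quad\text{of the secret}\quad\omega_{\boldsymbol\nu}(a-Q_{\mathcal N_{\rm UH}}).$$

The key $Z_n$ consists of $Q_n$ and the $n$-th share of every table entry. The table has exponentially many entries.

Each surviving helper sends $M_n=\mu_n+Q_n$ to all other survivors. It then responds with $Y_n=J_n^{\boldsymbol\nu,M}$, where $M=M_{\mathcal N_{\rm UH}}$. This gives the stated traffic.

*Proof of Correctness.* The entry $J^{\boldsymbol\nu,M}$ is a sharing of $W$, so (1) holds.

*Security Against Helpers.* Fix the values of $W_{[K]}$ and $F_{\mathcal U}$, and consider $\Gamma=(X_{[K],T},Q_T,M)$.

- For $k\in\mathcal U$, the upload $X_{k,T}$ is determined by $(W_k,F_k)$. The other $X_{k,T}$ are independent, with laws that do not depend on the gradients.
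- The masks $Q_T$ are uniform and independent of the uploads.
- For surviving $n\in T$, the message $M_n$ is determined by the preceding variables. The other $M_n$ are uniform and independent of them and of one another.

So the law of $\Gamma$ depends only on $(W_{\mathcal U},F_{\mathcal U})$. Now condition on all uploads and masks. The table entries are then independent, and the $T$-shares of each have one fixed law. Hence the joint law of $\Gamma$ and the $T$-shares of the table depends only on $(W_{\mathcal U},F_{\mathcal U})$. These variables determine $\mathcal V_T$, which proves (2).

*Security Against the Master.* The responses reveal at most the entry $J^{\boldsymbol\nu,M}$, whose position is determined by $\Gamma$. Given all uploads and masks, this entry is a fresh sharing of $W$, independent of the other entries. The law of the enlarged view thus depends only on $(W,W_{\mathcal U},F_{\mathcal U})$, which proves (3). ∎

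### D. Proof of Lemma 2

The set $A_V\setminus T_U$ consists of the points of $U\cap V$ and the clusters of the affine functions $g$ with $g|_U=0$ and $g|_V=1$. If $U$ meets $V$, no such $g$ exists, and $U\cap V$ is a flat.

Otherwise write $U=u+U_0$ and $V=v+V_0$ with $U_0,V_0$ linear. Then $v-u\notin U_0+V_0$, so some linear form $\ell$ vanishes on $U_0+V_0$ and has $\ell(v-u)=1$. The function $g(x)=\ell(x-u)$ is a solution. The solutions form a flat that omits the zero function, so its dimension is at most $d$. This proves part 1.

For part 2, let $m=\dim B'$ and $a_j=\prod_{i=0}^{j-1}(1-r^{m-i})$. For $j\le m$ we have $\binom mj_r\alpha_j=a_j$ and $r^{m-j}a_j=a_j-a_{j+1}$. Hence

$$\sum_{B\subseteq B'}\alpha_{\dim B}=\sum_{j=0}^mr^{m-j}\binom mj_r\alpha_j=a_0-a_{m+1}=1 .\qquad∎$$

## V. Converse Proof

### A. Proof of Theorem 2

We find a user about whom the helpers' messages reveal little. We then show that these messages split that user's gradient into two summands, one essentially determined on each side of the partition. The rank of $\Phi$ forces the summands for different surviving sets to have large joint entropy.

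By passing to a submatrix, assume that $\Phi$ is $t\times t$ and invertible over $\mathbb F_q$. Write $D_k=(W_k,X_{k,[N]})$. In *execution $j$*, all users and the master reach exactly $A_j$. Let $\Pi_j$ list everything that the helpers send in this execution, including their responses. Then

$$H(\Pi_j)\le R_HL,\qquad H(W\mid\Pi_j)\le\varepsilon L.\tag{9}$$

Let $\tau_1,\dots,\tau_K$ be independent and uniform on $[t]$, and independent of everything else. Define

$$O_k=(\tau_k,X_{k,T_{\tau_k}}),\qquad\Theta_{k,j}=(\Pi_j,Z,O_{[K]\setminus\{k\}}).$$

**Lemma 3.** *Some user $k$ satisfies*

$$\sum_{i=1}^t\sum_{j=1}^tI(D_k;\Theta_{k,j}\mid X_{k,T_i})\le\frac{t^2R_HL}K.\tag{10}$$

*Proof:* The pairs $(D_k,O_k)$ and $Z$ are mutually independent. So the $D_k$ remain independent given $(O_{[K]},Z)$, and for each $j$,

$$\sum_kI(D_k;\Pi_j\mid O_{[K]},Z)\le I(D_{[K]};\Pi_j\mid O_{[K]},Z)\le R_HL .$$

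Moreover,

$$I(D_k;\Pi_j\mid O_{[K]},Z)=I(D_k;\Theta_{k,j}\mid O_k)=\frac1t\sum_{i=1}^tI(D_k;\Theta_{k,j}\mid X_{k,T_i}).$$

The first equality holds because $(Z,O_{[K]\setminus\{k\}})$ is independent of $(D_k,O_k)$. The second holds because $\tau_k$ is independent of $(D_k,\Theta_{k,j})$. Sum over $j$ and average over $k$. ∎

Fix this user $k$ and write $\Theta_j=\Theta_{k,j}$.

**Lemma 4.** *For each $j$ there is a random vector $\Psi_j\in\mathbb F_q^L$ such that*

$$H(\Psi_j\mid X_{k,P_1},\Theta_j)\le\varepsilon L,\tag{11}$$
$$H\big(\Psi_j-\Phi(i,j)W_k\ \big|\ X_{k,T_i},\Theta_j\big)\le2\varepsilon L\quad\text{for all }i\in[t].\tag{12}$$

*Proof:* For $b\in\{0,1\}$, put

$$\mathcal G_b=\{m\ne k:\Phi(\tau_m,j)=b\},\qquad C_b=D_{\mathcal G_b},\qquad S_b=\sum_{m\in\mathcal G_b}W_m,\qquad X^b=X_{k,A_j\cap P_b}.$$

Thus $W=W_k+S_0+S_1$.

Condition on the values of $Z$ and $O_{[K]\setminus\{k\}}$. This fixes $\mathcal G_0$ and $\mathcal G_1$, and leaves $D_k,C_0,C_1$ independent. If $m\in\mathcal G_{1-b}$, then (5) gives $A_j\cap P_b\subseteq T_{\tau_m}$, so $O_m$ fixes the uploads of user $m$ to $A_j\cap P_b$. Everything that the helpers in $A_j\cap P_b$ hold before the sharing phase is therefore a function of $(X^b,C_b)$.

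For a candidate transcript $\pi$, let $\chi_b(\pi,x^b,c_b)$ equal $1$ if every message in $\pi$ with a sender in $P_b$ is the one that this sender computes from its inputs and the earlier messages addressed to it in $\pi$. Otherwise let it equal $0$. By induction on the messages, $\Pi_j=\pi$ exactly when $\chi_0\chi_1=1$. Still under the conditioning, the law of $(C_0,C_1)$ given $D_k$ and $\Pi_j=\pi$ is thus proportional to

$$\Pr[C_0=c_0]\,\chi_0(\pi,X^0,c_0)\ \cdot\ \Pr[C_1=c_1]\,\chi_1(\pi,X^1,c_1).$$

Consequently, the law of $C_b$ given $(D_k,C_{1-b},\Theta_j)$ depends only on $(X^b,\Theta_j)$. With (9), this yields

$$H(S_b\mid X^b,\Theta_j)=H(S_b\mid D_k,C_{1-b},\Theta_j)=H(W\mid D_k,C_{1-b},\Theta_j)\le\varepsilon L.\tag{13}$$

Set $\Psi_j=-S_1$. Then (11) follows from (13). For (12) there are two cases.

- If $\Phi(i,j)=0$, then $X^1$ is part of $X_{k,T_i}$, and (13) applies directly.
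- If $\Phi(i,j)=1$, then $X^0$ is part of $X_{k,T_i}$ and $\Psi_j-W_k=S_0-W$. Apply (13) to $S_0$ and (9) to $W$. ∎

Each term in (10)–(12) depends only on the law of $(D_k,\Theta_j,\Psi_j)$ for a single $j$. We may therefore change the joint law across executions. Draw $D_k$ first, and then draw the pairs $(\Theta_j,\Psi_j)$ independently from their conditional laws given $D_k$. Write $\Theta=\Theta_{[t]}$ and

$$\lambda_i=\sum_jI(D_k;\Theta_j\mid X_{k,T_i}).$$

Since $X_{k,T_i}$ is a function of $D_k$, conditional independence gives $I(D_k;\Theta\mid X_{k,T_i})\le\lambda_i$. Together with (6), this implies

$$H(W_k\mid X_{k,T_i},\Theta)\ge L-\varepsilon L-\lambda_i.\tag{14}$$

Let $\Psi$ be the $L\times t$ matrix with columns $\Psi_j$, and let $\Xi=\Psi\Phi^{-1}$ have columns $\Xi_i$. With $\mathbf e_i$ the $i$-th unit vector, put

$$\Delta_i=\Psi-W_k\mathbf e_i^{\mathsf T}\Phi .$$

By (12), $H(\Delta_i\mid X_{k,T_i},\Theta)\le2t\varepsilon L$. Also $\Delta_i\Phi^{-1}=\Xi-W_k\mathbf e_i^{\mathsf T}$, so $\Delta_i$ determines $\Xi_i-W_k$ and every other column of $\Xi$. Hence

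$$\begin{aligned}
H(\Xi_i\mid\Xi_{[i-1]},\Theta)&\ge H(\Xi_i\mid\Delta_i,X_{k,T_i},\Theta)\\
&=H(W_k\mid\Delta_i,X_{k,T_i},\Theta)\\
&\ge L-\varepsilon L-\lambda_i-2t\varepsilon L,
\end{aligned}$$

where the last step uses (14). Summing over $i$ and applying (10), we get

$$H(\Psi\mid\Theta)=H(\Xi\mid\Theta)\ge tL-\frac{t^2R_HL}K-(t+2t^2)\varepsilon L .$$

On the other hand, (11) gives

$$H(\Psi\mid\Theta)\le H(X_{k,P_1})+t\varepsilon L\le|P_1|L_X+t\varepsilon L .$$

Since $2t+2t^2\le4t^2$, inequality (7) follows. For $\varepsilon=0$ it is preserved by increasing the rates and by taking limits, so it holds for every achievable triple. Taking $t=\rho$ and $K\to\infty$ gives the bound on $R_X^{\rm sub}$. ∎

### B. $1\le R_X<\sigma$: Proof of the Lower Bounds on $R_H^*$

By Lemma 2, the sets $T_U$ and $A_V$ form a split with

$$\Phi(U,V)=\mathbf 1[U\cap V\ne\emptyset]=\sum_{B}\alpha_{\dim B}\,\mathbf 1[B\subseteq U]\,\mathbf 1[B\subseteq V],$$

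where $B$ ranges over the flats of $\mathbb F_r^d$. As in [20], this is a factorization

$$\Phi=\Lambda^{\mathsf T}\operatorname{diag}(\alpha_{\dim B})\,\Lambda,\qquad\Lambda(B,U)=\mathbf 1[B\subseteq U].$$

When flats are ordered by dimension, $\Lambda$ is triangular with unit diagonal. The rank of $\Phi$ over $\mathbb F_q$ is therefore the number of flats of dimension at most $h$:

$$\rho=\sum_{j=0}^hr^{d-j}\binom dj_r=r^d\sigma.\tag{15}$$

Put $x=r^dR_X$. Theorem 2 gives $R_H/K\ge(t-x)/t^2$ for every $t\in[\rho]$. The choice $t=\rho$ gives the first lower bound of Theorem 1.

If $R_X\le\sigma/2$, take $t=\lceil2x\rceil\le\rho$. Since $x\ge3$, we have $2x\le t\le7x/3$. The function $(t-x)/t^2$ decreases on this interval, so

$$\frac{R_H}K\ge\frac{12}{49x}\ge\frac1{5r^dR_X}.\qquad∎$$

### C. Proof of $R_X\ge1$ and $R_Y\ge1$

This is the cut-set argument of [1]. Let $U=V$ be a single point, and put $A=A_V$ and $T=T_U$. Then $A\setminus T$ is a single helper. Let all users and the master reach exactly $A$.

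By (1), $W_1$ is a function of $X_{1,A}$, the keys and the other users' data. The latter two are independent of user $1$'s data, so $H(W_1\mid X_{1,A})=0$. By (2),

$$L=H(W_1\mid X_{1,A\cap T})\le H(X_{1,A\setminus T})\le L_X .$$

The responses $Y_{A\cap T}$ are functions of $\mathcal V_T$. Hence (1) and (2) also give

$$L=H(W\mid Y_{A\cap T})\le H(Y_{A\setminus T})\le L_Y .$$

This completes the proof of Theorem 1. ∎

### D. Proof of Corollary 1

From (4), for every $j\le h$,

$$r^{j(d-j-1)}\le\sigma\le(d+1)r^{d^2}.\tag{16}$$

*Part 1.* Let $r=4$ and $j=\lfloor d/2\rfloor$. For $1\le i\le j$, the number $4^i-1$ is odd and smaller than $2^d<N^{1/4}$. Under either assumption on $p$, we thus have $h\ge j$. By (16), $\log\sigma=\Theta(d^2)$, while $\log N=\Theta(d)$.

*Part 2.* For $m\ge2$, let $\mathcal R$ consist of $4$ and the first $m(m+1)/2+1$ odd primes. Its largest element $s$ is $O(m^3)$ by Chebyshev's estimate.

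For every prime $p$, some $r\in\mathcal R$ satisfies

$$p\nmid\prod_{i=1}^m(r^i-1).\tag{17}$$

If $p=2$, take $r=4$. If $p$ is odd and $p\le s$, take $r=p$. If $p>s$, the elements of $\mathcal R$ are distinct modulo $p$, and the polynomial $\prod_{i=1}^m(y^i-1)$ has at most $m(m+1)/2$ roots in $\mathbb F_p$.

For $r\in\mathcal R$, let $d_r$ be least with $r^{d_r}\ge s^{3m}$. Then $d_r\ge3m$ and $r^{d_r}\le s^{3m+1}$. Place the systems $\mathfrak G(r,d_r)$ on disjoint sets of helpers. A set survives if it contains a surviving set of some component. A set may collude if it meets every component in a colluding set. The number of helpers is

$$N\le2s^{6m+5}\le s^{12m}.$$

Independent short sharings of the same secret in all components form a sharing for this system. By Lemma 1, $(1,1,N^2K)$ is achievable over every finite field.

Given $p$, choose $r$ as in (17), so that $h\ge m$ in that component. Its split becomes a split of the whole system when all other helpers are added to $P_0$. Theorem 2, (15) and (16) give

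$$R_X^{\rm sub}\ge r^{m(d_r-m-1)}\ge s^{3m^2-m(m+1)}\ge s^{m^2}\ge N^{m/12}.$$

Finally, $\log N=O(m\log m)$, so $m=\Omega(\log N/\log\log N)$. ∎

## VI. Conclusions

Beyond thresholds, the optimal rates of hierarchical secure aggregation can require helper traffic that grows linearly with the number of users. For the affine systems we found the exact upload rate needed to avoid this growth, over every finite field and among all schemes. It can exceed the optimal upload rate by a factor $N^{\Theta(\log N)}$.

We have not determined the constant in the $\Theta(K)$ traffic, and we have not minimized the dealer's key. It is also open whether the gap can be exponential in $N$. Theorem 2 cannot show this. In a feasible system, the matrix of a split is covered by $N$ monochromatic rectangles, one per helper, so its rank is $N^{O(\log N)}$ by [22].

## References

[1] Q. Lu, J. Cheng, W. Kang, and N. Liu, "Capacity of hierarchical secure coded gradient aggregation with straggling communication links," arXiv:2412.11496, 2024.

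[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, 2022.

[4] S. Prakash, A. Reisizadeh, R. Pedarsani, and A. S. Avestimehr, "Hierarchical coded gradient aggregation for learning at the edge," in *Proc. IEEE ISIT*, 2020.

[5] B. Sasidharan and A. Thomas, "Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes," arXiv:2105.02919, 2021.

[6] M. N. Krishnan, A. Thomas, and B. Sasidharan, "Hierarchical coded gradient aggregation based on layered MDS codes," arXiv:2311.14116, 2023.

[7] M. Egger, C. Hofmeister, A. Wachter-Zeh, and R. Bitar, "Private aggregation in hierarchical wireless federated learning with partial and full collusion," arXiv:2306.14088, 2023.

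[8] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035, 2024.

[9] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen, and G. Caire, "Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion," arXiv:2507.14768, 2025.

[10] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[11] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, 1990.

[12] A. Gál, "A characterization of span program size and improved lower bounds for monotone span programs," *Comput. Complexity*, 2001.

[13] A. Gál and P. Pudlák, "A note on monotone complexity and the rank of matrices," *Inf. Process. Lett.*, 2003.

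[14] A. Beimel, A. Ben-Efraim, C. Padró, and I. Tyomkin, "Multi-linear secret-sharing schemes," in *Proc. TCC*, 2014.

[15] A. Beimel and E. Weinreb, "Separating the power of monotone span programs over different fields," *SIAM J. Comput.*, 2005.

[16] T. Pitassi and R. Robere, "Lifting Nullstellensatz to monotone span programs over any field," in *Proc. ACM STOC*, 2018.

[17] Y. Frankel, Y. Desmedt, and M. Burmester, "Non-existence of homomorphic general sharing schemes for some key spaces," in *Proc. CRYPTO*, 1992.

[18] A. Jafari and S. Khazaei, "On abelian and homomorphic secret sharing schemes," *J. Cryptology*, 2021.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[20] L. Lovász and M. Saks, "Communication complexity and combinatorial lattice theory," *J. Comput. Syst. Sci.*, 1993.

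[21] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," in *Proc. TCC*, 2013.

[22] A. V. Aho, J. D. Ullman, and M. Yannakakis, "On notions of information transfer in VLSI circuits," in *Proc. ACM STOC*, 1983.
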